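# ON THE PERSISTENCE OF TRAJECTORIES OF IMPLICIT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth implicit differential equation $F(x,\dot x)=0$ with $n$ unknowns and $n-q$ equations. It is assumed well-posed in the sense of Petit, of arbitrary index, with $0$ a regular value of $F$. We ask whether its trajectories survive perturbations which do not respect its rank conditions, and we show that generically one control is enough. Let $q\ge1$ and $D\ge 6n^3$, and let $H(x,\dot x,\varepsilon)$ be any smooth deformation of $F$. For almost every polynomial mapping $G$ of degree at most $D$, every smooth trajectory of $F$ on $[0,1]$ extends to a smooth family of trajectories of
$$H(x,\dot x,\varepsilon)+\varepsilon G(x,\dot x)=0,$$
the endpoints being free to move. No stability or controllability is assumed. If $H$ is polynomial, the exceptional $G$ lie in a proper algebraic subset. The statement is false for $q=0$, and it is false if "almost every" is replaced by "every".

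## 1. Introduction

Let $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be a smooth mapping of the variables $(x,p)$, where $m=n-q\ge1$. A trajectory of
$$F(x,\dot x)=0\tag{1.1}$$
is a solution defined on $[0,1]$. It may be smooth, $C^1$ or Lipschitz, and in the last case the equation holds almost everywhere. We write $\|x\|_1$ for the essential supremum of $\max\{|x|,|\dot x|\}$.

Petit [15], extending the work of Rabier and Rheinboldt [17], defined a class of *well-posed* equations (1.1). A reduction procedure turns each of them locally into an explicit system with $q$ controls on a submanifold. Later accounts of such reductions are given in [5, 9].

The definition rests on rank conditions which, when the index is positive, are lost under arbitrarily small changes of $F$. It is therefore natural to ask whether these equations are also well-posed with respect to changes of the equation:

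*Is every trajectory of $F$ a limit of trajectories of $F+\varepsilon G$?*

We shall see that the perturbed equation can always be solved in formal powers of $\varepsilon$. But the constraints become fast differential equations, possibly on several time scales, and their leading coefficient may be singular at some instants. A formal solution need not be close to a true one.

The usual results on singular perturbations make assumptions on the fast dynamics. Fenichel's theory [10] requires normal hyperbolicity, and Neishtadt [14] showed how delicate its loss is. For control systems, the results of [1, 11, 16] start from a given splitting into slow and fast variables and use stability or controllability properties of the fast system. In [3] a feedback is designed for a Hopf bifurcation, and in [6] a stable perturbation is constructed for equations of index one. The Nash–Moser theorems of [2, 8, 20] allow losses of powers of $\varepsilon$, but they take as a hypothesis a right inverse of the linearized equation with such bounds.

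Here the equation is any well-posed one with $q\ge1$. We prove that, for almost every $G$, a right inverse with polynomial bounds exists along suitably chosen approximate trajectories. One exceptional set of $G$ serves for all trajectories, including abnormal and constant ones.

The main borrowed idea is due to Gromov [12, §2.3.8]: a generic underdetermined linear operator has a right inverse which is a differential operator. Coron [7] brought it into control theory, and Sontag [19] used generic controls to avoid singular trajectories. Applied for a fixed $\varepsilon$, these results give no bound as $\varepsilon\to0$, and in our problem the limit is a nongeneric operator.

## 2. Definitions and main results

Throughout, $0$ is a regular value of $F$, so that $M=F^{-1}(0)$ has dimension $n+q$. Let $\pi(x,p)=x$.

**Definition 2.1.** ([15]) The equation (1.1) is *well-posed* if $M$ is a completely reducible $q$-$\pi$-submanifold with non-empty core.

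We use this definition in the following form [15, §3]. The mapping $\pi|_M$ has locally constant rank, so its local images are submanifolds $W$. The reduction of $M$ is locally $M_1=M\cap TW$, and at each of its points
$$\dim\,[T_{(x,p)}TW\cap T_{(x,p)}M]=\dim W+q.\tag{2.1}$$
The submanifold $M_1$ of $TW$ has again the same properties. The successive reductions stop at the core $C(M)$, and the number of steps is the index. For every $C^1$ trajectory, $(x,\dot x)$ stays in the core.

A *deformation* of $F$ is a smooth mapping $H(x,p,\varepsilon)$ with $H(\cdot,\cdot,0)=F$.

**Definition 2.2.** Let $\bar x$ be a smooth trajectory of $F$.

(a): A *continuation* of $\bar x$ for $H$ is a smooth mapping $x:[0,1]\times[-\varepsilon_1,\varepsilon_1]\to\mathbb R^n$, with $\varepsilon_1>0$, such that $x(\cdot,0)=\bar x$ and $H(x,\partial_tx,\varepsilon)=0$.

(b): $H$ *destroys* $\bar x$ if there is $\eta>0$ such that, for all large integers $j$, the equation $H(x,\dot x,1/j)=0$ has no Lipschitz trajectory with $\|x-\bar x\|_1<\eta$.

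Fix $D\ge6n^3$. Let $\mathcal P$ be the space of polynomial mappings $\mathbb R^{2n}\to\mathbb R^m$ of degree at most $D$, with its Lebesgue measure. The following theorems are proved in subsection 5.1.

**Theorem 2.3.** (Persistence) *Let $F$ be well-posed with $q\geq1$, and let $H$ be a deformation of $F$. There is a null set $\mathcal E\subset\mathcal P$ such that, for $G\notin\mathcal E$, every smooth trajectory of $F$ has a continuation for $H+\varepsilon G$. If $H$ is polynomial, $\mathcal E$ can be taken to be a proper algebraic subset.*

We now turn to the implicit Lagrange problem. Let $L(x,p)$ be smooth, let $a,b\in\mathbb R^n$, and let $U=U_1\times U_2$ be compact with $U_2$ convex. Put
$$V(\varepsilon,\tau)=\inf\int_0^1L(x,\dot x)\,dt.$$
The infimum is over the Lipschitz trajectories of $H+\varepsilon G$ such that $(x,\dot x)\in U$ almost everywhere and $|x(0)-a|+|x(1)-b|\le\tau$.

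**Theorem 2.4.** (Lagrange problem) *Keep the assumptions of Theorem 2.3 and let $G\notin\mathcal E$.*

*(a): Every $C^1$ trajectory of $F$ is the $C^1$ limit, as $\varepsilon\to0$, of smooth trajectories of $H+\varepsilon G$.*

*(b): Assume that $V(0,0)$ is attained by a $C^1$ trajectory for which $(x,\dot x)$ stays in the interior of $U$. Then there is a function $\tau(\varepsilon)\to0$ such that $\limsup_{\varepsilon\to0}V(\varepsilon,\tau(\varepsilon))\le V(0,0)$. If moreover $F$ is affine in $p$ and $L$ is convex in $p$, then $V(\varepsilon,\tau(\varepsilon))\to V(0,0)$.*

**Theorem 2.5.** (Destruction)

*(a): Let $F$ be well-posed, with any $q$, and let $\bar x$ be a smooth trajectory. Assume that at some instant $\dot{\bar x}\neq0$ and $\operatorname{rank}D_pF\le m-2$. Then $F+\varepsilon G_0$ destroys $\bar x$ for some smooth $G_0(x,p)$.*

*(b): Let $x=(y,z)\in\mathbb R\times\mathbb C$ and $F=(\dot y-1,z)$, which is well-posed with $q=0$ and index $1$. There are a smooth $G_0$ and a neighborhood $\mathcal U$ of $0$ in $\mathcal P$ such that $F+\varepsilon G_0+\varepsilon G$ destroys $\bar x(t)=(t,0)$ for almost every $G\in\mathcal U$.*

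**Remark 2.6.** a) Add to the system of Theorem 2.5(b) a fourth real unknown which appears neither in $F$ nor in $G_0$. Then $q=1$, and Theorem 2.3 applies. So a control which acts only through the perturbation is sufficient.

b) The endpoints must be allowed to move. For $n=2$ and $H=x_1$, a continuation satisfies $x_1(0)=-\varepsilon G(x(0),\dot x(0))$.

**Example 2.7. The controlled rigid pendulum.** In [15, Example 2.9], $n=7$, $q=2$ and the index is $2$. The mapping $F$ is polynomial and affine in $p$. Thus, for $G$ in an open dense subset of $\mathcal P$, all smooth motions of the pendulum continue to $F+\varepsilon G$. For the same $G$ and any $L$ convex in $p$, the optimal values converge under the assumption of Theorem 2.4(b).

## 3. Geometry of the linearized equation

We write $\partial=d/dt$ and $j^kh=(h,\dot h,\dots,h^{(k)})$. The linearization of an equation $K(x,\dot x)=0$ along any curve is
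$$P=E\partial+A,\qquad E=D_pK,\quad A=D_xK.$$

### 3.1. Linearization of a well-posed equation

**Proposition 3.1.** *Let $P_0$ be the linearization of a well-posed equation along a smooth trajectory.*

*(a): $P_0:C^\infty([0,1],\mathbb R^n)\to C^\infty([0,1],\mathbb R^m)$ is onto.*

*(b): For all $t_0$ and $k\geq1$, the mapping $h\mapsto(\dot h(t_0),\dots,h^{(k)}(t_0))$ has rank at least $qk$ on $\ker P_0$.*

*Proof.* We claim that near each instant the equation $P_0h=g$ is equivalent to a system
$$h=C_0(t)\eta+\mathcal Ag,\qquad \dot\eta=C_1(t)\eta+C_2(t)u+\mathcal Bg.\tag{3.1}$$
Here $u(t)\in\mathbb R^q$ is free, the smooth matrices $C_0$ and $C_2$ are injective, and $\mathcal A,\mathcal B$ are linear differential operators.

We use induction on $n$. If $E$ is onto, which includes the case of no equations, take $\eta=h$ and let the columns of $C_2$ span $\ker E$.

Otherwise $W$ has positive codimension. Choose coordinates $(y,z)$ with $W=\{z=0\}$. Then $M$ has regular local equations $z=0$, $F_2(y,\dot y,\dot z)=0$. These changes of coordinates and of equations compose $P_0$ with invertible matrices on the right and on the left.

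By (2.1), $F_1(y,\dot y)=F_2(y,\dot y,0)$ is a submersion defining $M_1$ in $TW$. Let $P_1$ be its linearization. The equation $P_0h=g$ becomes
$$h_z=g_1,\qquad P_1h_y=g_2-D_{\dot z}F_2\,\dot g_1 .$$
The induction hypothesis applies to $F_1$, and the claim follows.

A smooth solution of (3.1) on a closed subinterval extends to the whole interval of validity: extend $u$ smoothly and solve the linear equation for $\eta$. Using a finite cover by overlapping intervals, we extend any local solution to $[0,1]$. This proves (a).

For (b), take $g=0$ and $\eta(t_0)=0$. If $u$ vanishes at $t_0$ to order exactly $i<k$, then $h$ vanishes to order exactly $i+1$. So the polynomial controls of degree less than $k$ give $qk$ independent jets. $\square$

### 3.2. A differential right inverse

From here to the end of section 4 we assume $q\ge1$. The formal adjoint of $P$ is $P^*\lambda=-\partial(E^T\lambda)+A^T\lambda$.

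For a set $I\subset\{1,\dots,n\}$ with $m+1$ elements, the linear mapping
$$j^m\lambda\mapsto\big(j^{m-1}(P^*\lambda)_i\big)_{i\in I}$$
has a square matrix of size $m(m+1)$. Let $\Delta_I(P)$ be its determinant. It is a homogeneous polynomial in $j^mE$ and $j^{m-1}A$. For a scalar function $\phi$ we have $(\phi P)^*\lambda=P^*(\phi\lambda)$, whence
$$\Delta_I(\phi P)=\phi^{m(m+1)}\Delta_I(P).\tag{3.2}$$

We fix the integers
$$c=2n+2,\qquad r=3cm(m+1),\qquad s=r+m.$$
Since $m\le n-1$, we have $s+c\le6n^3\le D$. Put
$$\sigma(P)=\sum_I\sum_{i=0}^r\big(\partial^i\Delta_I(P)\big)^2 .$$
Finally, let $T_k$ be the matrix of $j^{k+1}h\mapsto j^k(Ph)$, and let $\Gamma_k=\det T_kT_k^T$. By Proposition 3.1(a), no $\Gamma_k$ vanishes anywhere on $[0,1]$ when $P=P_0$.

**Proposition 3.2.** *There are a power $\Omega$ of $\sigma$ and a linear differential operator $Q$ such that*
$$PQ=\Omega\,\mathrm{Id}.$$
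*The coefficients of $Q$ are universal polynomials in $E$, $A$, their derivatives, and finitely many of the $1/\Gamma_k$.*

*Proof.* Let $\mathcal R$ be the differential ring of polynomials over $\mathbb Q$ in the entries of $E$, $A$ and their derivatives, with all the $\Gamma_k$ inverted. Let $\mathcal N$ be the left $\mathcal R[\partial]$-module with generators $\lambda_1,\dots,\lambda_m$ and relations $P^*\lambda=0$. Consider the ideal
$$\mathfrak a=\{a\in\mathcal R:\ a\lambda_1=\dots=a\lambda_m=0\}.$$
By Cramer's rule, $\Delta_I\in\mathfrak a$. We shall prove that the radical of $\mathfrak a$ is stable under derivation.

Let $a^k\in\mathfrak a$. Invert the derivative $a'$ in $\mathcal R$ and in $\mathcal N$, keeping the same notation. We must show that $\mathcal N_0=\sum\mathcal R\lambda_i$ is now zero. We use the congruences
$$(a^ib)^{(l)}\equiv0\quad(l<i),\qquad(a^ib)^{(i)}\equiv i!\,(a')^ib\pmod a.\tag{3.3}$$

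Let $g\in\mathcal R^m$. Since $\Gamma_{k-1}$ is invertible, there are $h_0,\dots,h_k\in\mathcal R^n$ with $T_{k-1}(h_0,\dots,h_k)=j^{k-1}g$. By (3.3), we can choose $b_0,\dots,b_k$ successively so that $h=\sum a^ib_i$ satisfies $h^{(l)}\equiv h_l$ modulo $a$ for $l\le k$.

Then $j^{k-1}(g-Ph)\equiv0$ modulo $a$. Using (3.3) again, $g-Ph$ is divisible by $a^k$. Therefore
$$g\cdot\lambda=(Ph)\cdot\lambda=\partial\big((Eh)\cdot\lambda\big)+h\cdot P^*\lambda=\partial\big((Eh)\cdot\lambda\big).$$
This shows that $\mathcal N_0\subset\partial\mathcal N_0$.

Any $u\in\mathcal N_0$ can thus be written $u=\partial^kv$, where $v,\partial v,\dots,\partial^kv$ all belong to $\mathcal N_0$. These elements are killed by $a^k$, so
$$(a^k)^{(k)}v=\sum_{l=0}^k(-1)^l\binom kl\partial^{k-l}\big(a^k\partial^lv\big)=0.$$
By (3.3), $(a^k)^{(k)}$ is invertible modulo $a$, hence also modulo $a^k$. So $v=0$ and $u=0$, as required.

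It follows that a power $\Omega$ of $\sigma$ belongs to $\mathfrak a$. This means that $\Omega\,\mathrm{Id}=SP^*$ for a matrix $S$ over the original ring $\mathcal R[\partial]$. Take adjoints and put $Q=S^*$. $\square$

### 3.3. Singular jets

Let $\Xi=(\mathbb R^n)^{s+2}$ be the space of jets $\xi=(\xi_0,\dots,\xi_{s+1})$, and put $\xi^\flat=(\xi_1,\xi_2,\xi_3)$. For $(\xi,K)\in\Xi\times\mathcal P$, let $P_K$ be the linearization of $K$ along $x(t)=\sum\xi_it^i/i!$. Define
$$f(\xi,K)=\Big(|j^sK(x,\dot x)|^2+\sigma(P_K)\Big)\Big|_{t=0}.$$
This is a polynomial. The expression involves only the $(s+1)$-jet of the curve and the $(s+1)$-jet of $K$ at $(\xi_0,\xi_1)$. Put
$$\Sigma=f^{-1}(0),\qquad\Sigma^\circ=\Sigma\cap\{\xi^\flat\ne0\}.$$

**Proposition 3.3.** *The semialgebraic set $\Sigma^\circ$ has codimension at least $ms+c$ in $\Xi\times\mathcal P$.*

*Proof.* It suffices to bound the codimension of each fiber over $\Xi$. Fix $\xi$ with $\xi^\flat\ne0$. By the *order* of a function of $(x,p)$ we mean its order of vanishing at $t=0$ along $(x(t),\dot x(t))$.

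Let $k\le3$ be the least order of the functions $x_i-x_i(0)$. After a permutation of the coordinates, it is the order of $y=x_1-x_1(0)$. The monomials
$$y^ap_1^b,\qquad a\ge0,\quad0\le b<k,\tag{3.4}$$
have the distinct orders $ka+(k-1)b$. These exhaust the nonnegative integers, except for $1$ when $k=3$. The degree of such a monomial is at most its order. Hence the subspace
$$\mathcal L=\{K\in\mathcal P:\ j^sK(x,\dot x)|_{t=0}=0\}$$
has codimension at least $ms$ in $\mathcal P$.

When $k=3$, none of $x_i$, $p_i$, $p_1^k$ has a term of degree one in $t$. So in all cases each of these functions agrees, modulo $t^{s+1}$, with a combination of the monomials (3.4) of order at most $s$. Call these combinations $\alpha_i$, $\beta_i$ and $\gamma$ respectively, and put $\psi=p_1^k-\gamma$.

If $k=1$, then $\psi_{p_1}=1$. If $k>1$, the first term of $\gamma$ is a multiple of $y^{k-1}$, and the others have order greater than $k(k-1)$. In both cases $\psi_{p_1}$ has order $(k-1)^2\le4$.

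For a real number $\mu$, define $K^*\in\mathcal L$ by
$$K^*_1=\mu\psi-(x_2-\alpha_2),\qquad K^*_i=(p_i-\beta_i)-(x_{i+1}-\alpha_{i+1})\quad(2\le i\le m).$$
Let $I=\{1,\dots,m+1\}$. The components $2,\dots,m+1$ of $P_{K^*}^*\lambda$ are
$$-\dot\lambda_2-\lambda_1,\quad\dots,\quad-\dot\lambda_m-\lambda_{m-1},\quad-\lambda_m .$$
Their $(m-1)$-jets give $m^2$ constant rows of the matrix defining $\Delta_I$. On the common kernel of these rows, $\lambda_1=0$, and $\dot\lambda_1,\dots,\lambda_1^{(m)}$ are coordinates.

The other $m$ rows are affine in $\mu$. Their coefficient of $\mu$ is
$$j^{m-1}\big(-\partial(\psi_{p_1}\lambda_1)+\psi_{x_1}\lambda_1\big).$$
On that kernel this is a triangular mapping with diagonal $-\psi_{p_1}$. So the coefficient of $\mu^m$ in $\Delta_I(P_{K^*})$ is a nonzero constant times $\psi_{p_1}^m$. We can therefore fix $\mu$ so that $\Delta_I(P_{K^*})$ vanishes at $t=0$ to order at most $4m$.

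Now let $\phi\ne0$ be a complex polynomial in one variable, of degree less than $c$. Then $\phi(y)K^*$ has degree less than $s+c$ and belongs to $\mathcal L\otimes\mathbb C$. The coefficients of its linearization agree with those of $\phi(y)P_{K^*}$ modulo $t^{s+1}$. By (3.2), its determinant $\Delta_I$ vanishes to order at most
$$3(c-1)m(m+1)+4m\le r.$$
Thus the complex algebraic cone $\{K\in\mathcal L\otimes\mathbb C:\ j^r\Delta_I(P_K)|_{t=0}=0\}$ meets a linear subspace of dimension $c$ only at the origin. Its codimension in $\mathcal L\otimes\mathbb C$ is consequently at least $c$. Its real points contain the fiber of $\Sigma^\circ$ over $\xi$. $\square$

## 4. Algorithm of continuation

Write $H_G=H+\varepsilon G$ and
$$d=\dim\mathcal P,\qquad N=d+q(s+1)+2,\qquad\delta_j=2^{-jN}.$$
For $R>0$ and $j\geq1$, put
$$Z_j(R)=\{(\xi,\varepsilon):\ |\xi|\le R,\ 2^{-j-1}\le|\varepsilon|\le2^{-j}\}.$$
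The positive constants $C$ and $c_0$ may change from line to line, but never depend on $j$. The classical results that we use are stated in subsection 5.2.

**Step 0: choice of $G$.** This step involves no trajectory. Let $\Theta_G(\xi,\varepsilon)\in\mathcal P$ be the Taylor polynomial of degree $D$ of $H_G(\cdot,\cdot,\varepsilon)$ at $(\xi_0,\xi_1)$. Then $\Theta_G=\Theta_0+\varepsilon G$. Put
$$\ell_G(\xi,\varepsilon)=\operatorname{dist}\big((\xi,\Theta_G(\xi,\varepsilon)),\Sigma^\circ\big).$$

We call a sequence of sets $S_j\subset Z_j(R)$ *thin* if $S_j$ can be covered by at most
$$C\,2^{j(d+1)}\delta_j^{\,1-qs}\tag{4.1}$$
balls of radius $\delta_j$.

**Lemma 4.1.** *For almost every $G$ and every $R$, the sets $S_j=Z_j(R)\cap\{\ell_G\le\delta_j\}$ form a thin sequence.*

*Proof.* It is enough to treat a fixed integer $R$ and $|G|\le R$. Let $S_j'$ be defined by
$$|\xi|\le R+1,\qquad2^{-j-2}\le|\varepsilon|\le2^{-j+1},\qquad\ell_G\le2\delta_j .$$
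The mapping $G\mapsto\Theta_G(\xi,\varepsilon)$ has Jacobian $|\varepsilon|^d$. By Proposition 3.3 and Theorem 5.2(b), the $2\delta_j$-neighborhood of a bounded part of $\Sigma^\circ$ has volume at most $C\delta_j^{ms+c}$. Fubini's theorem gives
$$\int_{|G|\le R}\operatorname{vol}S_j'\;dG\le C\,2^{jd}\delta_j^{ms+c}.$$
Hence $\sum_j2^{-j(d+1)}\delta_j^{-ms-c}\operatorname{vol}S_j'$ is finite for almost every $G$. Fix such a $G$.

The function $\ell_G$ is Lipschitz on bounded sets. So $S'_j$ contains the ball of radius $c_0\delta_j$ about each point of $S_j$, for some $c_0\le1/4$. A $\delta_j$-separated subset of $S_j$ therefore has at most
$$C\,2^{j(d+1)}\delta_j^{\,ms+c-n(s+2)-1}$$
points. The exponent of $\delta_j$ equals $1-qs$, and a maximal such subset gives the cover. $\square$

**Step 1: approximate trajectories.** Let $\bar x$ be a smooth trajectory of $F$, with linearization $P_0$. By Proposition 3.1(b) and compactness, there is a finite-dimensional space $\mathcal K\subset\ker P_0$ on which
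$$\kappa\mapsto(\dot\kappa(t),\dots,\kappa^{(k)}(t))\tag{4.2}$$
has rank at least $qk$, for all $t$ and for $k\in\{3,s+1\}$. Let $\mathcal K_1$ be its unit ball for a Euclidean norm.

Substitute a formal series $\bar x+\sum_{i\ge1}\varepsilon^iv_i$ in $H_G=0$. The coefficient of $\varepsilon^i$ gives an equation $P_0v_i=g_i$. Here $g_i$ is a polynomial in the $v_l,\dot v_l$ with $l<i$, and its coefficients are smooth in $t$. By Proposition 3.1(a), we can solve these equations with $v_1=v_1^0+\kappa$ and with each $v_i$ polynomial in $\kappa\in\mathcal K$.

Borel's lemma gives a smooth mapping $\hat x(t,\varepsilon,\kappa)$ on $[0,1]\times[-1,1]\times\mathcal K_1$ with this Taylor series. The residual
$$e=H_G(\hat x,\partial_t\hat x,\varepsilon)$$
is *flat* along $\varepsilon=0$, that is, all its derivatives vanish there. Let $\xi(t,\varepsilon,\kappa)=j^{s+1}\hat x$, the jet being taken in $t$. Choose $R$ larger than all the $|\xi(t,\varepsilon,\kappa)|$.

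**Step 2: choice of $\kappa$.**

**Lemma 4.2.** *Let $S_j\subset Z_j(R)$ be a thin sequence. For almost every $\kappa\in\mathcal K_1$ and all large $j$,*
$$(\xi(t,\varepsilon,\kappa),\varepsilon)\notin S_j\qquad\text{and}\qquad|\xi^\flat(t,\varepsilon,\kappa)|>\delta_j$$
*whenever $t\in[0,1]$ and $2^{-j-1}\le|\varepsilon|\le2^{-j}$.*

*Proof.* Let $k\in\{3,s+1\}$. Up to a translation, the mapping $\kappa\mapsto\varepsilon^{-1}(\xi_1,\dots,\xi_k)$ differs from (4.2) by $O(\varepsilon)$ in $C^1$, uniformly in $t$. For each $t$, there is a subspace of dimension $qk$ on which (4.2) is bounded below, with a bound independent of $t$.

For small $\varepsilon\neq0$, the former mapping therefore multiplies distances by at least $c_0$ on each slice of $\mathcal K_1$ parallel to this subspace. By Fubini's theorem, for every ball $B$ of radius $\delta$,
$$\operatorname{meas}\{\kappa:\ (\xi_1,\dots,\xi_k)(t,\varepsilon,\kappa)\in B\}\le C(\delta/|\varepsilon|)^{qk}.\tag{4.3}$$

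Cover $S_j$ as in (4.1). After doubling the radii, we may assume that the centers lie in $S_j$. Take also a grid of mesh $\delta_j$ in $[0,1]$. If the first conclusion fails for $j$, there are a center $(\xi^*,\varepsilon^*)$ and a grid point $t^*$ such that $|\xi(t^*,\varepsilon^*,\kappa)-\xi^*|\le C\delta_j$. By (4.3), these $\kappa$ lie in a set of measure at most
$$C\,2^{j(d+1)}\delta_j^{1-qs}\cdot\delta_j^{-1}\cdot(2^j\delta_j)^{q(s+1)}=C\,2^{j(N-1)}\delta_j^{\,q}\le C\,2^{-j}.$$

For the second conclusion, use a grid of mesh $\delta_j$ in $(t,\varepsilon)$ and (4.3) with $k=3$. The measure is at most
$$C\delta_j^{-2}(2^j\delta_j)^{3q}\le C\,2^{3j}\delta_j\le C\,2^{-j}.$$
The Borel–Cantelli lemma ends the proof. $\square$

Assume now that $G$ satisfies Lemma 4.1, and fix a $\kappa$ given by Lemma 4.2. Since $\Sigma\subset\Sigma^\circ\cup\{\xi^\flat=0\}$, we have along $\hat x$, for small $\varepsilon$,
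$$\operatorname{dist}\big((\xi,\Theta_G(\xi,\varepsilon)),\Sigma\big)\ge|\varepsilon|^N.$$
Let $\hat P$ be the linearization of $H_G$ along $\hat x$. The Łojasiewicz inequality gives an exponent $N_1$ such that
$$|j^se|^2+\sigma(\hat P)=f(\xi,\Theta_G(\xi,\varepsilon))\ge c_0|\varepsilon|^{N_1}.\tag{4.4}$$
The first term is flat, and $\Omega$ is a power of $\sigma$. So there are an even integer $\nu>0$ and $\varepsilon_0\in\,]0,1]$ such that
$$\Omega(\hat P)\ge c_0\,\varepsilon^\nu\qquad\text{on }[0,1]\times[-\varepsilon_0,\varepsilon_0].\tag{4.5}$$

**Step 3: correction.** Division by $\Omega$ need not be a tame operation, because each derivative may cost a further factor $\varepsilon^{-\nu}$. We avoid this by adding one variable and one unknown.

**Proposition 4.3.** *If (4.5) holds, then $\bar x$ has a continuation for $H_G$.*

*Proof.* At $\varepsilon=0$ we have $\hat P=P_0$. After decreasing $\varepsilon_0$, the finitely many $\Gamma_k$ occurring in $Q$ therefore do not vanish for $\hat P$.

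Let $\mathcal F$ be the space of smooth functions of $(t,\varepsilon,\rho)\in[0,1]\times[-\varepsilon_0,\varepsilon_0]\times[0,1]$ which are flat along $\rho=0$, graded by the $C^l$ norms. This space is tame. Indeed, extension by zero identifies it with the functions on the box $|\rho|\le1$ which vanish for $\rho\le0$. Subtracting from a function the Seeley extension [18] of its restriction to $\rho\le0$ is a tame projection onto this subspace. By Seeley's extension again, the smooth functions on a box form a tame direct summand of $C^\infty(\mathbb T^3)$.

Define a smooth tame mapping $\Phi:\mathcal F^n\times\mathcal F^m\to\mathcal F^m$ by
$$\Phi(h,v)=H_G(\hat x+h,\partial_t(\hat x+h),\varepsilon)-e+(\rho-\varepsilon^\nu)v.$$
Let $P_h$, $Q_h$, $\Omega_h$ be the objects of Proposition 3.2 along $\hat x+h$. They are defined for $h$ near $0$. Put
$$Y_h=\Omega_h^2+(\rho-\varepsilon^\nu)^2 .$$
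The derivative of $\Phi$ is $(h',v')\mapsto P_hh'+(\rho-\varepsilon^\nu)v'$. By Proposition 3.2, it has the right inverse
$$g\mapsto\Big(Q_h\big(\Omega_h\,g/Y_h\big),\ (\rho-\varepsilon^\nu)\,g/Y_h\Big).\tag{4.6}$$

We check that (4.6) is well defined and smooth tame. By (4.5), $Y_0\ge c_0\rho^2$. Also, $1/Y_0$ is a homogeneous function of degree $-2$ of two smooth functions. Hence, for every multi-index $\alpha$,
$$|\partial^\alpha(1/Y_0)|\le C_\alpha\,\rho^{-2-|\alpha|}.$$
For $g\in\mathcal F$, Taylor's formula gives $|\partial^\alpha g|\le\rho^i\|g\|_{C^{|\alpha|+i}}$ for all $i$. Thus $g/Y_0\in\mathcal F$ and
$$\|g/Y_0\|_{C^l}\le C_l\|g\|_{C^{l+2}}.$$
The mapping $h\mapsto Y_h-Y_0\in\mathcal F$ is a nonlinear differential operator. So $w(h)=(Y_h-Y_0)/Y_0$ is smooth tame, with $w(0)=0$. On the open set $\|w(h)\|_{C^0}<1/2$, the quotient $g/Y_h=(1+w(h))^{-1}g/Y_0$ is smooth tame in $(h,g)$. The same follows for (4.6).

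By Theorem 5.3, the image of $\Phi$ contains a neighborhood of $0$.

Let $\beta$ be a smooth function with support in $]-2,2[$, equal to $1$ on $[-1,1]$. The mapping $\tilde e=\beta(\varepsilon^\nu/\rho)\,e$ belongs to $\mathcal F^m$, because $e$ is flat in $\varepsilon$ and $\varepsilon^\nu\le2\rho$ on the support. By flatness, $\beta(\rho/\delta)\tilde e\to0$ in $\mathcal F^m$ as $\delta\to0$. So for some $\delta\in\,]0,1[$ we can solve
$$\Phi(h,v)=-\beta(\rho/\delta)\,\tilde e .$$
Restrict this identity to $\rho=\varepsilon^\nu\le\delta$. The term in $v$ disappears, and the right side becomes $-e$. Hence
$$x(t,\varepsilon)=\hat x(t,\varepsilon)+h(t,\varepsilon,\varepsilon^\nu)$$
is a continuation of $\bar x$. $\square$

## 5. Appendix

### 5.1. Proof of main results

*Proof of Theorem 2.3.* Let $\mathcal E$ be the null set of Lemma 4.1. For $G\notin\mathcal E$, Steps 1 to 3 apply to every smooth trajectory.

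Assume now that $H$ is polynomial. The set
$$X=\{(\xi,\varepsilon,G):\ \varepsilon\ne0,\ (\xi,\Theta_0(\xi,\varepsilon)+\varepsilon G)\in\Sigma^\circ\}$$
is semialgebraic, of codimension at least $ms+c$. By Theorem 5.2(a), its fiber $X_G$ has dimension at most $qs-1$ for $G$ outside a proper algebraic subset. For such a $G$, the points of $Z_j(R)$ within $\delta_j$ of $X_G$ form a thin sequence, by Theorem 5.2(b).

The zeros of the polynomial $f(\xi,\Theta_G(\xi,\varepsilon))$ lie in $X_G\cup\{\varepsilon=0\}\cup\{\xi^\flat=0\}$. Lemma 4.2 gives a $\kappa$ for which $(\xi,\varepsilon)$ stays at distance at least $|\varepsilon|^N$ from this union when $\varepsilon$ is small. The Łojasiewicz inequality for this polynomial gives (4.4), and we conclude as before. $\square$

*Proof of Theorem 2.4.* (a) Let $\bar x$ be a $C^1$ trajectory. We first approximate it by smooth trajectories of $F$. By [15, Theorems 2.4, 2.5 and 3.31], there is a subdivision $0=t_0<\dots<t_l=1$ such that, on each piece, $(\bar x,\dot{\bar x})$ lies in an open part of the core parametrized by a controlled vector field. The corresponding control $\bar u$ is continuous.

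On the first piece, approximate $\bar u$ uniformly by smooth controls. Suppose next that smooth trajectories converge to $\bar x$ in $C^1([0,t_i])$. Their controls in the following chart are smooth up to $t_i$, and their values at $t_i$ tend to $\bar u(t_i)$. Extend them smoothly so that they converge uniformly to $\bar u$ on $[t_i,t_{i+1}]$. The resulting trajectories converge in $C^1([0,t_{i+1}])$.

Thus $\bar x$ is a $C^1$ limit of smooth trajectories of $F$. Each has a continuation, and a diagonal choice gives trajectories $x_\varepsilon$ of $H_G$ with $\|x_\varepsilon-\bar x\|_1\to0$.

(b) Apply (a) to the minimizer and put $\tau(\varepsilon)=2\|x_\varepsilon-\bar x\|_1$. For small $\varepsilon$, the trajectory $x_\varepsilon$ is admissible. This gives the upper bound.

For the lower bound, take admissible trajectories $x_k$ for a sequence $\varepsilon_k\to0$. Along a subsequence, $x_k\to x$ uniformly and $\dot x_k\to\dot x$ weakly$^*$ in $L^\infty$. Then $(x,\dot x)\in U$ almost everywhere, and $x$ joins $a$ to $b$. Moreover $F(x_k,\dot x_k)\to0$ in $L^\infty$. If $F$ is affine in $p$, then $x$ is a trajectory of $F$. If $L$ is convex in $p$, lower semicontinuity gives $\liminf\int_0^1L(x_k,\dot x_k)\,dt\ge V(0,0)$. $\square$

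The mechanism behind Theorem 2.5 is the slow passage through a Hopf bifurcation, whose sensitivity to non-analytic terms is known from [14]. We prove the estimate that we need.

Let $b\ge0$ be smooth, with support in $]0,1[$ and integral $1$. Put $b_j(y)=b(j^2(y-\frac12))$ and
$$g_\theta(y)=\sum_{j\ge j_0}\theta_je^{-\sqrt j}\,b_j(y),$$
where the $\theta_j$ are independent and uniform in $[0,1]$. Each $g_\theta$ is smooth. We fix $j_0$ so large that $|g_\theta|\le1/4$ for all $\theta$.

**Lemma 5.1.** *Let $\varphi(y,w,\gamma)\in\mathbb C$ be continuous for $y\in[\frac14,\frac34]$, $w\in\mathbb C$, $|w|\le1$, $\gamma\in[-\frac14,\frac14]$. Assume that*
$$|\varphi(y,w,\gamma)-\varphi(y,\tilde w,\tilde\gamma)|\le\tfrac1{100}\big(|w-\tilde w|+|\gamma-\tilde\gamma|\big).$$
*Then the probability that*
$$\frac1j\frac{dw}{dy}=-e^{i\pi y}(w+g_\theta)+\varphi(y,w,g_\theta)\tag{5.1}$$
*has a solution on $[\frac14,\frac34]$ with $|w|\le1$ is at most $Cje^{\sqrt j-j/12}$, where $C$ does not depend on $\varphi$.*

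*Proof.* We may assume that $j$ is large. Take two such solutions, for sequences $\theta,\tilde\theta$ which differ only in the $j$-th place. Let $v$ be their difference, and put $a=|\theta_j-\tilde\theta_j|e^{-\sqrt j}$.

Outside $J=[\frac12,\frac12+j^{-2}]$ the two equations coincide. There, almost everywhere,
$$\Big|\frac1j\frac{d|v|}{dy}+\cos(\pi y)\,|v|\Big|\le\frac{|v|}{100}.$$
We have $\int_{1/4}^{1/2}(\cos\pi y-\frac1{100})\,dy>\frac1{12}$. Integrating forward from $\frac14$ and backward from $\frac34$, we obtain $|v|\le2e^{-j/12}$ at both ends of $J$.

On $J$, Gronwall's lemma gives $\sup|v|\le C(e^{-j/12}+a/j)$. Also $j^2|\int e^{i\pi y}b_j\,dy|\to1$. Integrating the difference of the two equations over $J$, we get
$$4e^{-j/12}\ge\frac a{2j}-\frac2j\sup_J|v| .$$
Hence $a\le Cje^{-j/12}$. So, once the other terms of $\theta$ are fixed, the possible values of $\theta_j$ lie in an interval of length $Cje^{\sqrt j-j/12}$. The event is closed by Ascoli's theorem, and Fubini's theorem applies. $\square$

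*Proof of Theorem 2.5.* (a) The rank of $D_pF$ is locally constant on $M$, so we may take the instant $t_0<1$. At that instant $W$ has codimension $m-\operatorname{rank}D_pF\ge2$. Choose a local submersion $z$, with values in $\mathbb C$, which vanishes on $W$. Since $F$ is a submersion, locally $z=\Lambda F$ for a smooth real matrix $\Lambda(x,p)$ of rank two.

Choose $t_1>t_0$ close to $t_0$, and an affine function $y(x)$ which increases from $0$ to $1$ along $\bar x|_{[t_0,t_1]}$, with $\dot y>0$. Using a right inverse of $\Lambda$ and a cutoff, choose $G_0$ so that, near the lift $(\bar x,\dot{\bar x})$ of this arc,
$$\Lambda G_0=e^{-i\pi y}\,\dot z/\dot y+g_\theta(y).$$
Let $x$ be a Lipschitz trajectory of $F+G_0/j$ with $\|x-\bar x\|_1$ small. On $[t_0,t_1]$ we may use $y$ as parameter. Its range contains $[\frac14,\frac34]$, and $|dz/dy|\le1/4$. The function $w=jz$ satisfies
$$w+e^{-i\pi y}\,dz/dy+g_\theta=0.$$
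Thus $|w|\le1$, and $w$ solves (5.1) with $\varphi=0$. By Lemma 5.1 and the Borel–Cantelli lemma, for almost every $\theta$ this can happen for only finitely many $j$.

(b) Put $G_0=(0,\,e^{-i\pi y}\dot z+g_\theta(y))$, and write $G=(G_1,G_2)$. For $\varepsilon=1/j$, $w=jz$ and $\gamma=g_\theta(y)$, the perturbed equation is
$$\dot y=1-\varepsilon G_1(y,\varepsilon w,\dot y,\dot z),\qquad\dot z=-e^{i\pi y}\big(w+\gamma+G_2(y,\varepsilon w,\dot y,\dot z)\big).\tag{5.2}$$
Let $G$ lie in a small closed ball $\mathcal U$ about $0$, and let $x$ be a Lipschitz trajectory with $\|x-\bar x\|_1<1/4$. Then $y$ is increasing, its range contains $[\frac14,\frac34]$, and (5.2) gives $|w|\le1$.

For $y\in[\frac14,\frac34]$, $|w|\le1$ and $|\gamma|\le1/4$, the contraction principle solves (5.2) uniquely for $(\dot y,\dot z)$ in the ball of radius $2$ about $(1,0)$. The solution differs from $(1,-e^{i\pi y}(w+\gamma))$ by a term which tends to zero with $G$, together with its Lipschitz constant in $(w,\gamma)$, uniformly in $j$.

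Now $j^{-1}dw/dy=\dot z/\dot y$. So, if $\mathcal U$ is small enough, $w$ solves an equation (5.1) in which $\varphi$ depends only on $G$ and $j$ and satisfies the assumption of Lemma 5.1.

For each $j$, the pairs $(\theta,G)$ for which this equation has a solution with $|w|\le1$ form a closed set. By Lemma 5.1 the measures of these sets are summable. Hence almost every pair lies in only finitely many of them. By Fubini's theorem, there is one $\theta$ for which this holds for almost every $G\in\mathcal U$. $\square$

### 5.2. Semialgebraic sets and the Nash–Moser theorem

**Theorem 5.2.** *(a): A semialgebraic subset of $\mathbb R^k\times\mathbb R^l$ whose fibers over $\mathbb R^k$ all have codimension at least $i$ has codimension at least $i$. Conversely, if it has codimension at least $i$, then so do its fibers outside a proper algebraic subset of $\mathbb R^k$.*

*(b): For $0<\delta\le1$, a bounded semialgebraic set of dimension at most $i$ can be covered by $C\delta^{-i}$ balls of radius $\delta$.*

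*(c): (Łojasiewicz inequality) If a real polynomial $f$ has a zero, then on each compact set $|f|\ge c_0\operatorname{dist}(\cdot,f^{-1}(0))^{a}$ for some $c_0,a>0$.*

*Proof.* See [4] for (a) and (c), and [21] for (b). $\square$

We use the terminology of [13, Part II]. The smooth functions on a compact manifold form a tame space, and so do finite products and tame direct summands of tame spaces. Nonlinear differential operators are smooth tame, and so are compositions of smooth tame mappings.

**Theorem 5.3.** (Nash–Moser) *Let $\Phi$ be a smooth tame mapping from an open subset of a tame Fréchet space to a tame Fréchet space. Assume that its derivative has a smooth tame family of right inverses on this open subset. Then $\Phi$ is locally surjective.*

*Proof.* See [13, Part III, Theorem 1.1.3]. $\square$
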